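\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\cl}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Topology of Log-Exp Eigenvector Centrality for Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-exp model of Tudisco and Higham extends tensor eigenvector centrality to general hypergraphs. It is not covered by their Perron--Frobenius theorem, and it may have no positive solution or very many. We relate its solutions, normalized in the natural weighted norm, to a finite lattice generated by bootstrap percolation on the hypergraph. Under a nonresonance condition, which holds for generic node weights or exponent, a solution exists for all edge weights if the proper part of the lattice is not contractible. For almost all edge weights, the Betti numbers of the lattice then bound the number of solutions from below, and its M\"obius number gives their signed count. The criterion is exact at the level of lattices: every lattice with contractible proper part comes from a weighted, connected, uniform, nonresonant hypergraph with no positive $Z$-eigenvector. For widely separated edge weights we count the solutions exactly, with or without resonance. It follows that the nonlinear power method has a linearly stable positive fixed point for almost all edge weights if and only if every single hyperedge percolates.
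\end{abstract}

\section{Introduction}

Eigenvector centrality can be used on any connected graph without further thought, since a positive eigenvector exists and is unique whatever the edge weights. Its extensions to hypergraphs do not all share this property. In the multiplicative ones, a hyperedge passes on the product of the scores of its nodes. For uniform hypergraphs this gives the $Z$- and $H$-eigenvector centralities of Benson \cite{Benson}. Tudisco and Higham \cite{TH} removed the uniformity requirement by inserting a logarithm and an exponential into their node and edge model, and the resulting \emph{log-exp} centrality now serves as a benchmark \cite{XLBS}. Their existence and convergence theorems assume homogeneous nonlinearities, so they do not apply to it. This leaves three questions.
\begin{enumerate}
\item What feature of a hypergraph guarantees a positive solution for all edge weights?
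\item How many positive solutions are there?
\item When does one of them attract the power method?
\end{enumerate}

Nonlinear Perron--Frobenius theory \cite{FGH,GTH,Lins} gives answers when the underlying map is nonexpansive. For $Z$-eigenvectors this fails as soon as hyperedges have three nodes, and a connected hypergraph need not have a positive $Z$-eigenvector \cite[Example 4.1]{PZ}. The closest results we know are sufficient conditions for uniform hypergraphs: nice connectivity, due to Pearson and Zhang \cite{PZ}, and tightness, due to Nikiforov \cite[\S5]{Nik}. Both force the \emph{maximizer} of the hypergraph polynomial to be positive. They do not detect solutions that are saddle points, although these occur \cite[Example 2.9]{Benson}. Morse theory on the whole sphere has been applied to tensor eigenvectors \cite{BT}, but it does not single out the positive ones.

We attach to a hypergraph a finite lattice that does not depend on the edge weights. Under the conditions of \cite{PZ,Nik} it has only two elements. For nonresonant hypergraphs, Theorem~\ref{thm:morse} shows that any noncontractible lattice guarantees a solution, and it bounds the number of solutions of each Morse index for generic weights. Theorem~\ref{thm:converse} shows that no other lattice gives this guarantee, even for $Z$-eigenvectors. Theorem~\ref{thm:count} allows resonance and counts the solutions exactly when the weights are widely separated. From it we obtain, in Corollary~\ref{cor:iff}, necessary and sufficient conditions for stability under almost all weights and, for connected hypergraphs with small hyperedges and unit node weights, for existence under all weights.

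Statements and examples are in \textit{Results and Discussion} (\S\ref{sec:results}). Proofs are collected in \textit{Methods} (\S\ref{sec:methods}).

\section{Results and Discussion}\label{sec:results}

\subsection{Notation and the log-exp model}

Let $H=(V,E)$ have $n$ nodes and $m$ nonempty hyperedges, which cover $V$. The edge weights $w(e)$ and node weights $\nu(i)$ are positive, and $\nu(S)=\sum_{i\in S}\nu(i)$. The model of \cite{TH} asks for positive scores with
\[
x_i\propto g\Big(\sum_{e\ni i}w(e)f(y_e)\Big),\qquad y_e\propto\psi\Big(\sum_{i\in e}\nu(i)\varphi(x_i)\Big).
\]
The log-exp choice is $f=\mathrm{id}$, $\varphi=\ln$, $\psi=\exp$ and $g(t)=t^{1/q}$, with $q>1$. Eliminating $y$ and normalizing gives
\begin{equation}\label{eq:main}
\lambda x_i^q=\sum_{e\ni i}w(e)\prod_{j\in e}x_j^{\nu(j)}\quad(i\in V),\qquad \sum_i\nu(i)x_i^q=1,\qquad x>0,\ \lambda>0.
\end{equation}
We call a solution $x$ a \emph{centrality}. The experiments of \cite{TH} use $q=2$. If $q=2$, $\nu\equiv1$ and $H$ is uniform, the centralities are the positive unit $Z$-eigenvectors of the adjacency tensor. The normalization is immaterial when $\nu(e)$ is the same for all hyperedges. Otherwise it is part of the model, and our theorems refer to the one in \eqref{eq:main}.

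By Lagrange multipliers, the centralities are the critical points of $\sum_e w(e)\prod_{j\in e}x_j^{\nu(j)}$ on the positive part of the constraint surface. A centrality is \emph{nondegenerate} if the Hessian on this surface is nonsingular. Its \emph{index} is the number of positive eigenvalues of that Hessian, so local maxima have index zero.

\subsection{The percolation lattice}

Given a nonempty set $F\subseteq E$, start from the union $S$ of its hyperedges and apply the following rule as long as it changes $S$:
\[
\text{if }\nu(e\setminus S)<q,\text{ replace $S$ by }S\cup e.
\]
The outcome $\cl F$ does not depend on the order of the steps. For $q=2$ and $\nu\equiv1$, the rule completes any hyperedge that lacks just one node. We say that $F$ \emph{percolates} if $\cl F=V$.

The sets $\cl F$ are called \emph{closed}. They are exactly the nonempty unions of hyperedges $S$ such that
\begin{equation}\label{eq:closed}
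\nu(e\setminus S)\ge q\qquad\text{for all }e\not\subseteq S.
\end{equation}
Together with $\cl\emptyset=\emptyset$, they form a lattice $\LL$ under inclusion, in which $\cl F\vee\cl{F'}=\cl{F\cup F'}$. We call it the \emph{percolation lattice}. We say that $H$ is \emph{nonresonant}, for the given $\nu$ and $q$, if \eqref{eq:closed} is strict for every closed $S$. This holds if no set of nodes has weight exactly $q$, for instance if $\nu\equiv1$ and $q$ is not an integer. For $q=2$ and $\nu\equiv1$ it says that no hyperedge has exactly two nodes outside a closed set.

The sets $F\subseteq E$ that do not percolate form a simplicial complex $K$. The map $F\mapsto\{e:e\subseteq\cl F\}$ is a closure operator on its nonempty faces, with image isomorphic to the \emph{proper part} $\LL\setminus\{\emptyset,V\}$. Hence $K$ is homotopy equivalent to the order complex of the proper part, and its reduced Euler characteristic is the M\"obius number $\mu(\LL)=\mu(\emptyset,V)$; see \cite[\S\S9--10]{Bj}. We call a lattice \emph{contractible} if the order complex of its proper part is contractible. If every hyperedge percolates, then $K=\{\emptyset\}$. This complex is not contractible, and its reduced homology has rank one, in degree $-1$.

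\subsection{Existence and number of log-exp centralities}

\begin{theorem}\label{thm:morse}
Let $H$ be nonresonant.
\begin{itemize}
\item[(a)] If $\LL$ is not contractible, then a centrality exists for every choice of edge weights.
\item[(b)] For almost all edge weights, every centrality is nondegenerate. Whenever this is so, there are finitely many centralities, and the number $c_j$ of those with index $j$ satisfies
\[
c_j\ge\dim\widetilde H_{j-1}(K;\mathbb F)\quad\text{for every field }\mathbb F,\qquad \sum_j(-1)^jc_j=-\mu(\LL).
\]
In particular, there are at least $|\mu(\LL)|$ centralities.
\end{itemize}
\end{theorem}

Nonresonance cannot be dropped. For $q=2$, $\nu\equiv1$ and $E=\{123,345\}$, the complex $K$ consists of two points. Yet \eqref{eq:main} forces $\lambda=w(123)x_3=w(345)x_3$, so there is no centrality when the two weights differ.

Polynomials with positive coefficients are special functions, so one might expect some contractible lattices to force a solution as well. None does.

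\begin{theorem}\label{thm:converse}
Let $q=2$ and $\nu\equiv1$. Every finite lattice $L$ with at least two elements is isomorphic to the percolation lattice of a connected, uniform, nonresonant hypergraph. If $L$ is contractible, the hypergraph and its edge weights can be chosen so that there is no centrality.
\end{theorem}

Thus \emph{all weighted nonresonant uniform hypergraphs with lattice $L$ have a positive $Z$-eigenvector if and only if $L$ is not contractible}. In particular, homology alone does not decide the matter. Nor can any algorithm decide it from $L$, because face lattices realize all finite simplicial complexes and contractibility of these is undecidable (see \cite{Tancer}).

\subsection{Widely separated weights}

We now allow resonance. Fix an ordering $e_1,\dots,e_m$ of $E$, and write $F_j=F\cap\{e_1,\dots,e_j\}$. Call $F\subseteq E$ \emph{admissible} if it percolates and
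\[
\nu(e_{j+1}\setminus\cl{F_j})>q\qquad\text{for every }j<m\text{ with }F_j\ne\emptyset.
\]
The inequality is required whether or not $e_{j+1}\in F$.

\begin{theorem}\label{thm:count}
Fix any $H$, $\nu$, $q$ and ordering of $E$. Let $M$ be sufficiently large, let $s$ be sufficiently large given $M$, and suppose that $|\ln w(e_j)-sM^j|\le1$ for all $j$. Then the centralities are nondegenerate and are in bijection with the admissible sets. The centrality corresponding to $F$ has index $|F|-1$.
\end{theorem}

The proof uses a tropical degeneration, as in Viro's method for positive solutions of sparse systems \cite{BSS}. Without resonance, the inequality above just says $e_{j+1}\not\subseteq\cl{F_j}$. This is the condition behind the broken circuit theorem \cite{Rota} and Lyubeznik's resolution \cite{Lyu}. For example, suppose that $H$ is nonresonant and percolation induces a matroid closure on $E$. Then the admissible sets are the $|\mu(\LL)|$ bases with no broken circuit, so the lower bound of Theorem~\ref{thm:morse} is attained.

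\subsection{Stability under the nonlinear power method}

For the log-exp model, the nonlinear power method \cite[Algorithm 1]{TH} makes the simultaneous updates
\begin{equation}\label{eq:npm}
x_i\leftarrow\Big(x_i\Big(\sum_{e\ni i}w(e)y_e\Big)^{1/q}\Big)^{1/2},\qquad y_e\leftarrow\Big(y_e\prod_{i\in e}x_i^{\nu(i)}\Big)^{1/2},
\end{equation}
and then normalizes. We normalize $x$ as in \eqref{eq:main}; the scale of $y$ plays no role. A centrality is \emph{stable} if the linearized iteration has spectral radius less than one, and \emph{unstable} if the spectral radius exceeds one. The next statement parallels the analysis of the shifted power method by Kolda and Mayo \cite{KM}.

\begin{proposition}\label{prop:npm}
A centrality is stable if and only if it is nondegenerate with index zero. If its index is positive, it is unstable.
\end{proposition}

\begin{corollary}\label{cor:iff}
\begin{itemize}
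\item[(a)] For any $H$, $\nu$ and $q$, a stable centrality exists for almost all edge weights if and only if every hyperedge percolates.
\item[(b)] Let $H$ be connected, with $\nu\equiv1$ and $|e|\le q+1$ for all $e$. Then a centrality exists for all edge weights if and only if every hyperedge percolates.
\end{itemize}
\end{corollary}

Part (b) includes $Z$-eigenvectors of connected $3$-uniform hypergraphs. For uniform hypergraphs its ``if'' direction is essentially Nikiforov's \cite{Nik}.

\subsection{Examples}

In these examples $q=2$ and $\nu\equiv1$.

\paragraph{The nonuniform sunflower.}
An analytic treatment of this example is suggested in \cite{TH}. Let $r\ge2$ hyperedges of unit weight share one core node $u$, and let the $j$th have $k_j\ge3$ further nodes of its own. This hypergraph is nonresonant, $\LL$ is Boolean, and $K$ is a sphere of dimension $r-2$. By \eqref{eq:main}, the nodes of petal $j$ have a common score $\xi_j$, and
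\[
\xi_j=t^{1/(k_j-2)},\qquad x_u^2=\sum_j\xi_j^2,\qquad\text{where }t=\lambda/x_u.
\]
The normalization determines a unique $t\in(0,1)$. So there is exactly one centrality, and it favours the \emph{large} petals. The opposite ordering, reported numerically in \cite[Figure 1(b)]{TH}, is therefore not that of a normalized positive solution. The true centrality is unstable: the Hessian \eqref{eq:hess} is positive definite on the $(r-1)$-dimensional space of tangent directions that vanish at $u$ and are constant on each petal.

\paragraph{A resonant path.}
For $E=\{123,345,567\}$, the only set that can be admissible is $\{123,567\}$, and it is admissible exactly when $345$ comes first. Solving \eqref{eq:main} by hand agrees with this: a centrality exists exactly when $345$ is strictly the lightest hyperedge.

\paragraph{Monomial ideals.}
Start from a hypergraph in which no hyperedge contains another, and replace each node by three copies, all placed in the same hyperedges. The result is nonresonant and every union of hyperedges is closed. So $\LL$ is the lcm-lattice of the original edge ideal $I$. By \cite{GPW}, the lower bound for $c_j$ is the Betti number $\beta_j(I)$ in the multidegree of the product of all variables.

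For a concrete case, take $r$ disjoint triangles, triple their nodes, and add one common node to all hyperedges. The lattice is a product of $r$ lattices with M\"obius number $2$. This connected $7$-uniform hypergraph on $9r+1$ nodes therefore has at least $2^r$ positive $Z$-eigenvectors for almost all weights.

\section{Conclusion}

For multiplicative centrality, percolation takes over the role that connectivity has for graphs. If every hyperedge percolates, a stable centrality exists for almost all weights. If not, there is an open set of weights for which no centrality is stable. Unstable ones may still be forced, and in the nonresonant case the lattices that force a solution are precisely the noncontractible ones.

Two questions remain open. Theorem~\ref{thm:converse} characterizes lattices, using hypergraphs with very large hyperedges, and it does not say which individual hypergraphs with a contractible lattice have a centrality for all weights. For resonant hypergraphs, our count is limited to widely separated weights.

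\section{Methods}\label{sec:methods}

We first fix coordinates. The letters $c$ and $C$ denote positive constants that may change from line to line. Put $a_i=\nu(i)/q$, $a(S)=\nu(S)/q$ and $z_i=\nu(i)x_i^q$, so that $z$ ranges over the open probability simplex $\Delta$. The objective becomes
\[
P(z)=\sum_eP_e(z),\qquad P_e(z)=\hat w_e\prod_{i\in e}z_i^{a_i},\qquad \hat w_e=w(e)\prod_{i\in e}\nu(i)^{-a_i}.
\]
Define
\[
\pi_e=\frac{P_e}{P},\qquad b_i=z_i\partial_i\ln P=a_i\sum_{e\ni i}\pi_e,\qquad \kappa=\sum_ib_i=\sum_e\pi_e\,a(e).
\]
Then $z$ is a centrality if and only if $b=\kappa z$. Note that $c\le\kappa\le C$.

Let $A$ be the $m\times n$ matrix and $R$ the $n\times m$ matrix with entries $A_{ei}=a_i$ and $R_{ie}=\pi_e/\sum_{e'\ni i}\pi_{e'}$ for $i\in e$, and zero otherwise. Let $\Pi=I-\one z^\top$. At a centrality, take $h$ with $z^\top h=0$ and differentiate $\ln P$ twice along the curve proportional to $(z_i\exp(th_i))_i$. Since $\sum_e\pi_e(Ah)_e=b^\top h=0$, the result is
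\begin{equation}\label{eq:hess}
\sum_e\pi_e(Ah)_e^2-\kappa\sum_iz_ih_i^2 .
\end{equation}
For $h,h'\in z^\perp$ we have $\sum_e\pi_e(Ah)_e(Ah')_e=\kappa\sum_iz_ih_i(\Pi RAh')_i$. Thus $\Pi RA$, whose range lies in $z^\perp$, is self-adjoint and positive semidefinite on that space for the inner product weighted by $z$. Its eigenvalues $\theta$ are therefore nonnegative, and
\begin{equation}\label{eq:index}
z\text{ is nondegenerate iff no $\theta$ equals }1,\qquad \operatorname{index}(z)=\#\{\theta>1\}.
\end{equation}
The matrix $A\Pi R$ has the same nonzero eigenvalues, with multiplicity.

Finally, for $\ell\in\RR^E$ let $z(\ell)\in\Delta$ be proportional to $\big(a_i\sum_{e\ni i}\exp(-\ell_e)\big)_i$, and set
\[
\Theta(\ell)=-\ell-A\ln z(\ell).
\]
The equation $\Theta(\ell)=\ln\hat w$ says that $\exp(-\ell_e)=P_e(z(\ell))$ for all $e$. So $\ell\mapsto z(\ell)$ is a bijection from its solutions to the centralities. Also
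\begin{equation}\label{eq:dtheta}
D\Theta=A\Pi R-I,
\end{equation}
where $R$ is formed from $\pi\propto\exp(-\ell)$.

\begin{proof}[Proof of Theorem \ref{thm:morse}]
By \eqref{eq:index} and \eqref{eq:dtheta}, all centralities are nondegenerate when $\ln\hat w$ is a regular value of $\Theta$. Sard's theorem gives the first claim of (b). Now fix arbitrary weights.

\emph{Step 1: a gradient flow.}
Let $v_e$ be the probability vector with entries $a_i/a(e)$ on $e$, and let $Q$ be the convex hull of the $v_e$. Then $b/\kappa\in Q$ for every $z$. The set
\[
\Omega=\{z\in\Delta: z>v/2\text{ entrywise for some }v\in Q\}
\]
is convex and open in $\Delta$. There is $c_0\in(0,1/2)$ such that each $z\in\Omega$ is at least $c_0$ on all nodes of some hyperedge. In particular, $c\le P\le C$ on $\Omega$.

For $\varepsilon\ge0$, the gradient of $\ln P+\varepsilon\sum_i\ln z_i$ in the metric $\sum_i dz_i^2/z_i$ on $\Delta$ is
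\[
X_\varepsilon(z)=(\kappa+n\varepsilon)(T_\varepsilon(z)-z),\qquad T_\varepsilon(z)=\frac{b+\varepsilon\one}{\kappa+n\varepsilon}.
\]
The zeros of $X_0$ are the centralities, and they lie in $Q\cap\Delta\subset\Omega$. For small $\varepsilon>0$, the image of $T_\varepsilon$ lies in a compact subset of $\Omega$.

\emph{Step 2: closed sets attract.}
For a closed set $S\ne V$, put $h_S(z)=\sum_{i\notin S}z_i$. By nonresonance there is $\gamma>1$ with $a(e\setminus S)\ge\gamma$ for all such $S$ and all $e\not\subseteq S$. Hence, on $\Omega$,
\[
\sum_{i\notin S}b_i=\sum_{e\not\subseteq S}a(e\setminus S)\pi_e\le Ch_S^\gamma .
\]
Choose $\delta\in(0,c_0)$ so that the right side is at most $\kappa h_S/2$ whenever $h_S\le\delta$. Then every centrality has $h_S>\delta$ for all such $S$. Moreover, for small $\varepsilon$, the derivative of $h_S$ along $X_\varepsilon$ is negative on $\Omega\cap\{h_S=\delta\}$.

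\emph{Step 3: the other zeros stay away from the boundary.}
Consider a sequence of zeros $z$ of $X_\varepsilon$, with $\varepsilon\ge0$ tending to zero, and with $h_S(z)>\delta$ for all closed $S\ne V$. Suppose that it converges to $z^*$. Since $z=T_\varepsilon(z)$, we have $z^*\in Q$, so the support $S$ of $z^*$ is a nonempty union of hyperedges. If $e\not\subseteq S$, then $t=\min_{i\in e\setminus S}z_i$ tends to zero. As $b_i\le Cz_i$ at a zero,
\[
c\,t^{a(e\setminus S)}\le\pi_e\le Ct .
\]
Thus $a(e\setminus S)\ge1$, and $S$ is closed. If $S\ne V$, then $h_S(z^*)=0$ contradicts $h_S(z)>\delta$. So $z^*\in\Delta$, and $z^*$ is a centrality. Taking $\varepsilon=0$ throughout shows that the centralities form a compact set.

\emph{Step 4: the topology of the attracting region.}
Given small $\varepsilon>0$, choose a convex polytope $Y\subset\Omega$ whose interior contains the image of $T_\varepsilon$ and the points $(1-\delta)v_e+\delta\one/n$. Let $U$ be the union of the polytopes $U_S=Y\cap\{h_S\le\delta\}$ over closed $S\ne V$. The flow $\phi_t$ of $X_\varepsilon$ maps each of $Y$ and $U$ into its own interior for $t>0$.

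A family of the $U_S$ has a common point if and only if some hyperedge lies in all the corresponding $S$. Indeed, one direction follows from $\delta<c_0$, and the other from the points that we placed in $Y$. The complex $K$ is covered by the simplices with vertex sets $\{e:e\subseteq S\}$, and this cover has the same nerve. All nonempty intersections in both covers are convex. The nerve theorem \cite[\S10]{Bj} gives $U\simeq K$.

\emph{Step 5: conclusion.}
Suppose that there is no centrality. By Steps 2 and 3, for small $\varepsilon>0$ all zeros of $X_\varepsilon$ lie in the interior of $U$. Every forward orbit in $Y$ accumulates at a zero, since $X_\varepsilon$ is a gradient, and so it enters the interior of $U$. By compactness, $\phi_T(Y)\subseteq U$ for some $T$. Hence $U$ is nonempty, and its identity map is homotopic to $\phi_T|_U$, which factors through the convex set $Y$. So $U$ is contractible. This proves (a).

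Suppose next that all centralities are nondegenerate. By compactness there are finitely many. By Step 3 and the implicit function theorem, for small $\varepsilon$ they correspond bijectively to the zeros of $X_\varepsilon$ in $Y\setminus U$. These zeros are hyperbolic, with unstable dimension equal to the index. By Step 4, $(Y,U)$ is an index pair for the maximal invariant set in the closure of $Y\setminus U$, and the zeros form a Morse decomposition of that set. The Morse relation of Conley and Zehnder \cite[\S3]{CZ} then states that
\[
\sum_jc_jt^j=\sum_j\dim H_j(Y,U;\mathbb F)\,t^j+(1+t)\rho(t),
\]
where the polynomial $\rho$ has nonnegative coefficients. Since $Y$ is contractible, $H_j(Y,U)\cong\widetilde H_{j-1}(K)$. Comparing coefficients, and setting $t=-1$, proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\bar L$ be the proper part of $L$, and let $J$ be the complex of subsets of $\bar L$ whose join is not the top element. Let $W$ be a finite set that strictly contains $\bar L$, and put $d=|W|$. For nonempty $\sigma\subseteq W$ define
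\[
[\sigma]=\{i\in\bar L:i\le\textstyle\bigvee\sigma\}\ \text{ if }\sigma\in J,\qquad [\sigma]=W\ \text{ otherwise}.
\]
This is a closure operator. Its closed sets, together with $\emptyset$, form a copy of $L$. As for $K$, the complex $J$ is homotopy equivalent to the order complex of $\bar L$. In this proof $z$ lies in the probability simplex on $W$.

\emph{Step 1: hypergraphs with lattice $L$.}
Let $\Phi(z)$ be any form of degree $d$ in which all monomials of degree $d$ have positive coefficients. For each nonempty $\sigma\subseteq W$, fix a monomial $z^{\alpha(\sigma)}$ of degree $2d$ with support $\sigma$ and even exponents. For an integer $t\ge1$, put $N=2t^3$ and
\[
\Phi_N(z)=\sum_{\epsilon\in\{\pm1\}^W}\Phi(\epsilon z)^N,\qquad
\Lambda(z)=\sum_{\sigma\ne\emptyset}z^{\alpha(\sigma)}\sum_{i\in[\sigma]}z_i^{1/2},\qquad G_t=\Phi_N\,\Lambda^{t^2},
\]
where $\epsilon z$ is the entrywise product. The sum $\Phi_N$ retains exactly those monomials of $\Phi^N$ whose exponents are all even. Substituting $z_i=x_i^2$ turns $G_t$ into a form $\sum_\beta g_\beta x^\beta$ of some degree $k$, with $g_\beta\ge0$.

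Define a $k$-uniform hypergraph $H_t$ with $k$ copies of each $i\in W$ as nodes. Whenever $g_\beta>0$, every set with exactly $\beta_i$ copies of each $i$ is a hyperedge, of weight $g_\beta/\prod_i\binom{k}{\beta_i}$. All pure powers $x_i^k$ occur, as does a monomial of full support, so $H_t$ is connected.

Exchanging two copies of $i$ is an automorphism. It follows that a closed set containing one copy of $i$ contains all of them. So the closed sets of $H_t$ correspond to the nonempty $T\subseteq W$ such that no monomial $x^\beta$ of $G_t$ has degree exactly one outside $T$. If $T=[T]$, every monomial of $\Phi_N$ or $\Lambda$ has $x$-degree zero or at least four outside $T$, and hence so does every monomial of $G_t$. If instead there is $i\in[T]\setminus T$, then $z^{\alpha(T)}z_i^{1/2}$, times a suitable power of a variable in $T$, is a monomial of $G_t$ with $x$-degree one outside $T$. Therefore $H_t$ is nonresonant with lattice $L$. This proves the first assertion.

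Let $u,v$ be two copies of the same element. In a centrality of $H_t$, multilinearity and symmetry give $\lambda x_u=B_0+B_1x_v$ and $\lambda x_v=B_0+B_1x_u$, with $B_1\ge0$. Hence $x_u=x_v$. On vectors with this property the polynomial of $H_t$ equals $G_t$. By homogeneity, a centrality of $H_t$ thus gives a critical point of $G_t$ in the open simplex. It remains to choose $W$, $\Phi$ and $t$ so that there is none, assuming that $J$ is contractible.

\emph{Step 2: a simplex that collapses onto $J$.}
By Whitehead's theorem \cite{Wh} (see also \cite[\S11]{Bj}), a finite contractible complex can be obtained from a vertex by elementary simplicial expansions and collapses. We recall why some collapsible complex $D$ then collapses onto $J$. Argue by induction on the number of moves. After a collapse, the same $D$ serves. After an expansion from $J'$ to $J''$, join $J''$ to a disjoint copy of $D$ by the cylinder $J'\times[0,1]$. In its standard triangulation the cylinder collapses onto either end, so the new complex collapses onto both $J''$ and $D$.

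Let $W$ consist of the vertices of $D$ and a new vertex $o$. The full simplex on $W$ collapses onto the cone $o*D$: remove the pairs $(\sigma,\sigma\cup\{o\})$ with $o\notin\sigma\notin D$ in order of decreasing size. The cone collapses onto $D$: take the cone over each step in a collapse of $D$ to a vertex, and then remove $o$ with its last edge. So the simplex on $W$ collapses onto $J$.

List the nonempty faces of $J$ by increasing size, as pairs $(\sigma_j,\tau_j)$ with $\sigma_j=\tau_j$. Continue with the pairs of the collapse in reverse order, written $\tau_j=\sigma_j\cup\{v_j\}$. Let $r$ be the total number of pairs. Each nonempty $T\subseteq W$ occurs in exactly one pair, say the $\iota(T)$th, and $T\subseteq T'$ implies $\iota(T)\le\iota(T')$. This is a discrete Morse function in the sense of Forman \cite{Forman}.

\emph{Step 3: a polynomial that follows the collapse.}
Put $\eta=(rd)^{-d}$, fix $M>rd/\eta$, and let
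\[
\Psi(z)=\sum_{j=1}^rM^j\prod_{i\in\sigma_j}z_i,\qquad \zeta(z)=\sum_iz_i\partial_i\Psi(z).
\]
Suppose that $z$ lies in the closed simplex, has support $F$, and satisfies $\partial_i\Psi=\zeta$ for all $i\in F$. We claim:
\begin{itemize}
\item[(i)] if $F\in J$, then $\partial_v\Psi>\zeta$ for all $v\notin F$;
\item[(ii)] if $F\notin J$, then $\partial_v\Psi<\zeta$ for some $v$.
\end{itemize}
We have $\Psi(z)>0$, because $\sigma_{\iota(F)}\subseteq F$, and $\Psi\le\zeta\le d\Psi$. Let the $j$th term of $\Psi(z)$ be a largest one. For $i\in\sigma_j$ we get $\zeta z_i=z_i\partial_i\Psi\ge\Psi/r$, so $z_i\ge1/(rd)$. Consequently
\[
\eta M^j\le\zeta\le rdM^j.
\]
Let $v\notin\tau_j$. Then $l=\iota(\sigma_j\cup\{v\})>j$. The set $\sigma_l$ is contained in $\sigma_j\cup\{v\}$ but, by monotonicity, not in $\sigma_j$. Hence $\partial_v\Psi\ge\eta M^{j+1}>\zeta$. It follows that $\sigma_j\subseteq F\subseteq\tau_j$. If $F\in J$, then $F=\tau_j$, which proves (i). Otherwise $\tau_j=\sigma_j\cup\{v_j\}$. A nonzero term of $\partial_{v_j}\Psi(z)$ comes from some $\sigma_l$ with $v_j\in\sigma_l\subseteq\tau_j$, and so $l<j$. Thus $\partial_{v_j}\Psi\le rM^{j-1}<\zeta$, which proves (ii).

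Now let $\Phi$ be $C-\Psi$, made homogeneous of degree $d$ by powers of $\sum_iz_i$. For large $C$ all its coefficients are positive. Write $p_i=\partial_i\ln\Phi>0$. On the simplex, differentiation toward the $i$th vertex gives
\begin{equation}\label{eq:p}
\Phi\cdot(p_i-d)=\zeta-\partial_i\Psi .
\end{equation}

\emph{Step 4: no critical point for large $t$.}
Suppose that $G_t$ has an interior critical point $z$ for infinitely many $t$. Pass to a subsequence along which $z\to z^*$, and let $F$ be the support of $z^*$. Put
\[
\phi_i=N^{-1}\partial_i\ln\Phi_N(z)\ge0,\qquad \chi_i=(2t)^{-1}\partial_i\ln\Lambda(z)\ge0 .
\]
By criticality and Euler's identity,
\begin{equation}\label{eq:crit}
\phi_i+\chi_i=d+\frac{2d+1/2}{2t}\longrightarrow d\qquad\text{for every }i\in W.
\end{equation}
We first show that
\begin{equation}\label{eq:phi}
\limsup\phi_i\le p_i(z^*)\ \text{ for all }i,\qquad \phi_i\to p_i(z^*)\ \text{ if }Nz_i\to\infty .
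\end{equation}
We have
\[
\phi_i=\frac{\sum_\epsilon\epsilon_i(\partial_i\Phi)(\epsilon z)\,\Phi(\epsilon z)^{N-1}}{\sum_\epsilon\Phi(\epsilon z)^N}.
\]
As $N$ is even, $\epsilon$ and $-\epsilon$ contribute equally, so we may fix $\epsilon_l=1$ for one $l\in F$. If $\epsilon_j=-1$, the monomials $z_l^d$ and $z_l^{d-1}z_j$ receive opposite signs, whence $|\Phi(\epsilon z)|\le(1-cz_j)\Phi(z)$. When $Nz_j\to\infty$, and in particular when $j\in F$, such terms are $o(\Phi(z)^N)$ in both sums. All remaining terms have $\epsilon z\to z^*$. So, up to $o(1)$, $\phi_i$ is a weighted average of the numbers $\epsilon_ip_i(z^*)$ over the remaining $\epsilon$. This proves \eqref{eq:phi}.

On the simplex $c\le\Lambda\le C$, so $\chi_i\to0$ for $i\in F$. By \eqref{eq:p}, \eqref{eq:crit} and \eqref{eq:phi}, Step 3 applies to $z^*$.

If $F\in J$, then $[F]\ne W$. Along a further subsequence, choose $i\notin[F]$ with the largest $z_i$. A term of $\Lambda$ that involves $z_i$ has $i\in[\sigma]$, hence $\sigma\not\subseteq[F]$, and so it is at most $z_i^2$. Thus $\partial_i\Lambda\le Cz_i$ and $\chi_i\to0$. We obtain $p_i(z^*)\ge d$, contrary to (i).

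If $F\notin J$, then $\Lambda$ contains the term $z^{\alpha(F)}z_i^{1/2}$ for every $i\in W$. So $\chi_i\ge c\,t^{-1}z_i^{-1/2}$. Since $\chi_i$ is bounded by \eqref{eq:crit}, we get $z_i\ge c\,t^{-2}$ and $Nz_i\to\infty$. Therefore $p_i(z^*)=\lim\phi_i\le d$ for every $i$, contrary to (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
\emph{Step 1: a piecewise linear equation.}
Put $\omega_{e_j}=M^j$. For $\ell\in\RR^E$ write $t_e=\ell_e-\min\ell$ and $t_i=\min_{e\ni i}t_e$, and define
\[
\Theta_\infty(\ell)_e=-\ell_e+\sum_{i\in e}a_it_i .
\]
The difference $\Theta-\Theta_\infty$ is bounded on $\RR^E$. So $\Theta_s(\ell)=\Theta(s\ell)/s$ differs from $\Theta_\infty$ by $O(1/s)$ uniformly. By \eqref{eq:dtheta}, it also converges in $C^1$ near every $\ell$ with distinct entries. The centralities correspond to the solutions of
\begin{equation}\label{eq:scaled}
\Theta_s(\ell)=s^{-1}\ln\hat w=\omega+O(1/s).
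\end{equation}

The map $\Theta_\infty$ is linear on each closed chamber given by an ordering of the entries of $\ell$. The images of the walls, and of the chambers on which it is singular, lie in finitely many linear hyperplanes. For large $M$, the vector $\omega$ avoids them all.

The image of a chamber is a closed polyhedral cone. If it misses $\omega$, then for large $s$ the chamber contains no solution of \eqref{eq:scaled}. If it contains $\omega$, then $\Theta_\infty$ is nonsingular on the chamber and $\omega$ has an interior preimage $\ell^*$. Every solution of \eqref{eq:scaled} in this chamber is within $O(1/s)$ of $\ell^*$, and by the inverse function theorem there is exactly one for large $s$. So the centralities are in bijection with the solutions of $\Theta_\infty(\ell)=\omega$.

For such a solution, regard $t_e$ as the time at which $e$ becomes active. Let $e_b$ be the hyperedge with time zero, and for $t>0$ let $S(t)$ be the union of the hyperedges with $t_e<t$. When the hyperedges are ordered by time, $D\Theta_\infty+I$ is triangular. Its diagonal entries are $0$ for $e_b$ and $a(e\setminus S(t_e))$ for the other $e$. None equals $1$, by nonsingularity. Call $e$ a \emph{seed} if $e=e_b$ or $a(e\setminus S(t_e))>1$, and let $F$ be the set of seeds. By \eqref{eq:index} and \eqref{eq:dtheta}, for large $s$ the corresponding centrality is nondegenerate with index $|F|-1$. It remains to show that the seed sets are the admissible sets, each occurring once.

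\emph{Step 2: seed sets are admissible.}
The equation for $e_b$ gives $\min\ell=-M^b$. The other equations then read $u_e(t_e)=0$, where
\[
u_e(t)=M^b-\omega_e-t+\sum_{i\in e}a_i\min(t_i,t).
\]
The function $u_e$ is concave, with left slope $a(e\setminus S(t))-1$. Thus a seed other than $e_b$ becomes active when $u_e$ reaches zero from below, and a non-seed when $u_e$ reaches zero from above. The possible slopes form a finite set that does not depend on $M$. So, with constants independent of $M\ge2$:
\begin{itemize}
\item[(T1)] If $j>b$, then $u_{e_j}<0$ on $[0,cM^j]$. If its slope stays positive, it reaches zero by time $CM^j$.
\item[(T2)] If $a(e\setminus S(t))<1$, then $u_e<0$ after time $C(t+M^b)$.
\end{itemize}
A seed $e_j\ne e_b$ has $u_{e_j}(0)<0$, so $j>b$. Now let $j\ge b$. By (T1), the seeds in $F_j$ are active by time $CM^j$. Applying (T2) at most $m$ times, we find a constant $C'>C$ such that every hyperedge inside $\cl{F_j}$ is active before time $C'M^j$. On the other hand, no later seed is active by time $cM^{j+1}$, and each non-seed becomes active by a step of the percolation rule. Taking $M>C'/c$, we obtain
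\[
S(t)=\cl{F_j}\qquad\text{for }C'M^j\le t\le cM^{j+1},
\]
with no upper restriction on $t$ when $j=m$. Hence $F$ percolates. For $j<m$, the concave function $u_{e_{j+1}}$ is negative on this interval and vanishes later, so its slope there is positive. That is, $a(e_{j+1}\setminus\cl{F_j})>1$, and $F$ is admissible.

\emph{Step 3: each admissible set occurs once.}
Let $F$ be admissible, with first member $e_b$. The value $u_e(t)$ depends only on activations before time $t$. We may therefore run the following process. Activate $e_b$ at time zero. Activate any other $e\in F$ when $u_e$ reaches zero from below, and any $e\notin F$ when $u_e$ reaches zero from above. By concavity each such event occurs at most once, so any solution with seed set $F$ is the output of this process. Conversely, if the process activates every hyperedge, its output is a solution with seed set $F$.

Both (T1) and (T2) hold for the process. We show by induction on $j\ge b$ that, at time $C'M^j$, the active hyperedges are those inside $\cl{F_j}$, and $u_{e_l}>0$ for every inactive $e_l$ with $l\le j$. Note that by admissibility every hyperedge inside $\cl{F_j}$ has index at most $j$.

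For $j=b$, we have $u_{e_l}(0)>0$ for $l<b$, and no hyperedge of larger index is activated by time $cM^{b+1}$. A hyperedge with $u_e>0$ can be activated only after its slope becomes negative, and then it is activated within the time given by (T2). So the process carries out the percolation from $e_b$, as claimed.

Assume the claim for $j<m$. As $\cl{F_j}$ is closed, the inactive hyperedges of index at most $j$ have nonnegative slope. By admissibility, $e_{j+1}$ has positive slope. By (T1), nothing is activated until $u_{e_{j+1}}$ reaches zero from below, which happens by time $CM^{j+1}$. If $e_{j+1}\notin F$, this function becomes positive. If $e_{j+1}\in F$, it is activated and percolation follows as in the base case. This completes the induction. Since $\cl{F_m}=V$, every hyperedge is activated.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:npm}]
At a fixed point, $w(e)y_e\propto\pi_e$. Let $h\in z^\perp$ be a perturbation of $\ln z$, and let $k\in\RR^E/\RR\one$ be a perturbation of $\ln y$. The linearization of \eqref{eq:npm}, including the normalization, is
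\[
(h,k)\longmapsto\tfrac12\big(h+\Pi Rk,\ k+Ah\big).
\]
Its eigenvalues are $(1\pm\sqrt\theta)/2$, for the nonzero eigenvalues $\theta$ of $\Pi RA$, and possibly $1/2$. The claim follows from \eqref{eq:index}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If every hyperedge percolates, then $V$ is the only closed set, so $H$ is nonresonant and $K=\{\emptyset\}$. Theorem~\ref{thm:morse} gives a centrality for all weights, and a nondegenerate one of index zero for almost all weights. The latter is stable by Proposition~\ref{prop:npm}.

Otherwise, order $E$ so that $e_m$ does not percolate. An admissible singleton $\{e_j\}$ percolates, which violates the admissibility inequality unless $j=m$. So there is no admissible singleton. By Theorem~\ref{thm:count} and Proposition~\ref{prop:npm}, there is an open set of weights with no stable centrality. This proves (a).

For (b), connectivity lets us also require that each $e_j$ with $j<m$ meets a later hyperedge. Let $F$ be admissible, with first member $e_b$. If $b<m$, some later $e_{j+1}$ meets $e_b$, and so $|e_{j+1}\setminus\cl{F_j}|\le|e_{j+1}|-1\le q$, a contradiction. If $b=m$, then $F=\{e_m\}$ does not percolate. Hence there is no admissible set, and Theorem~\ref{thm:count} gives weights with no centrality.
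\end{proof}

\end{document}
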